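# Sharp Bounds between the Coupon Collector Waiting Time and the LRU Working Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_j$ be the number of independent drawings needed to collect $j$ distinct items out of $N$, and let $WS$ be the Working Set function. For every popularity and $2\le j\le N$, we prove the inequality $WS(E[T_j])>j-(j-1)e^{-H_{j-1}}$ proposed by Berthet, which is optimal for each $j$. We derive it from a sharp bound on expected order statistics of independent, not necessarily identically distributed variables with decreasing failure rate. In the other direction, the supremum of $WS(E[T_j])-j$ over all $N$ and all popularities is $(1/8+o(1))\ln j$.

# 1. Introduction

In the Coupon Collector Problem (CCP), items are drawn independently from a set of size $N$, item $i$ having probability $p_i$. This is the Independent Reference Model (IRM), and $\{p_i\}$ is the popularity. Progress can be measured by the waiting time $T_j$ for $j$ distinct items, or by the Working Set function

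$$WS(t)=\sum_{i=1}^N\bigl(1-(1-p_i)^t\bigr),$$

which for integer $t$ is the expected number of distinct items in $t$ drawings.

The classical formula for $E[T_j]$ is an alternating sum over subsets [Flajolet92], whereas $WS$ has only $N$ terms. The standard approximation of Least Recently Used (LRU) caches [Fagin77], [Che02] replaces $T_j$ by $WS^{-1}(j)$. We determine how far $j\mapsto E[T_j]$ and $WS$ can be from being inverse functions.

### (i) Organization of the document

Our aim is to prove that, for every popularity and $2\le j\le N$,

$$\boxed{\,j-(j-1)e^{-H_{j-1}}\;<\;WS(E[T_j])\;\le\; j+\left(\tfrac18+o(1)\right)\ln j\,}$$

Here $o(1)$ depends only on $j$ and tends to 0 as $j\to\infty$. The lower bound is optimal for each $j$ and $N$, and the constant $1/8$ is optimal.

Section 2 states an inequality in continuous time, valid for independent variables with decreasing failure rate. Section 3 gives the two bounds for the CCP, and Section 4 applies the results to LRU caches. Section 5 concludes and Section 6 lists the references. The proofs are in the Appendices, Sections 7 to 11.

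### (ii) Main reference works

[Rosen70] proves asymptotic normality of the waiting time, and [Fricker12] and [Jiang18] justify the LRU approximation for large caches. These are limit results under conditions on the popularity.

[Boneh97] observes that $WS(E[T_N])$ is close to $N-e^{-\gamma}$ for equally likely (EL) items.

[Kochar09] compares maxima of heterogeneous and homogeneous exponential samples in the convex transform order. This implies the exponential case of our Theorem 1 for $j=N$. For general $j$, [Yu16] proves a comparison in the star order.

[Berthet17] is our starting point. It asserts the lower bound displayed above, and the constant and the extremal popularities are due to that paper. Its argument evaluates limiting popularities and reports numerical searches, without showing that these popularities are extremal. We therefore treat the bound as a conjecture. The same paper asserts that $WS(E[T_j])<j$ for large $j$. Theorem 3 shows that this cannot hold beyond any threshold independent of the popularity.

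### (iii) Notation

All $p_i$ are positive and sum to 1. We write $H_j$ for the harmonic numbers, $\gamma$ for Euler's constant, and

$$c_j=je^{-H_j}.$$

This sequence increases from $c_1=1/e$ to the limit $e^{-\gamma}\approx0.5615$.

# 2. Waiting Time and Working Set in Continuous Time

### (i) Definition

Let $X_1,\dots,X_N$ be independent positive variables with continuous distribution functions $F_i$. Let $\tau_j$ be the $j$th smallest of them, and put

$$m(t)=\sum_{i=1}^NF_i(t).$$

We call $j-m(E[\tau_j])$ the *deficit*.

If the drawings of the CCP occur at the points of a unit-rate Poisson process, the first appearances $X_i$ are independent exponentials with rates $p_i$ [Holst86]. Wald's identity then gives $E[\tau_j]=E[T_j]$.

### (ii) An elementary relation

Let $\tau^{(i)}_l$ be the $l$th smallest variable other than $X_i$, with $\tau_0^{(i)}=0$ and $\tau_N^{(i)}=\infty$. Exactly $l$ indices satisfy $X_i<\tau_l^{(i)}$, so $\sum_iE[F_i(\tau_l^{(i)})]=l$. Since $\tau^{(i)}_{j-1}\le\tau_j\le\tau^{(i)}_j$,

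$$j-1\le E[m(\tau_j)]\le j.\tag{1}$$

If the $F_i$ are concave, Jensen's inequality bounds the deficit by 1. No smaller constant is valid in that generality, since $j$ independent uniform variables on $[0,1]$ have deficit $j/(j+1)$.

### (iii) EL case

For $n$ exponentials of equal rate, the deficit is

$$D(n)=n\exp\left(-\sum_{l=0}^{j-1}\frac1{n-l}\right)-(n-j).\tag{2}$$

We have $D(j)=c_j$. Appendix Section 7 shows that $D$ decreases for real $n\ge j$.

### (iv) General distributions

We say that $X_i$ has *decreasing failure rate* (DFR) if $\Pr[X_i>t]=e^{-\Lambda_i(t)}$, where $\Lambda_i$ is continuous, concave and unbounded on $[0,\infty)$, with $\Lambda_i(0)=0$. Examples are exponentials, their mixtures, and Weibull variables of shape at most 1.

**Theorem 1.** *Let $X_1,\dots,X_N$ be independent DFR variables, let $1\le j\le N$, and suppose that $E[\tau_j]<\infty$. Then*

$$\boxed{\,m(E[\tau_j])\ge j-je^{-H_j}\,}$$

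*Equality holds for $N=j$ exponentials of equal rate.*

For identically distributed variables, this follows from (2) and the classical use of Jensen's inequality in [Barlow66]. For exponentials with $j=N$, the ordering of [Kochar09] gives $\prod_iF_i(E[\tau_N])\ge(1-e^{-H_N})^N$, and the arithmetic–geometric mean inequality concludes.

The general proof is in Appendix Sections 8 and 9. We first replace the passage of time by multiplication of all the odds $F_i/(1-F_i)$ by a common factor. This produces a one-dimensional law whose density satisfies a differential inequality. We then compare that law with an EL collection having a real number $n$ of items. If $n\ge j$, the monotonicity of (2) applies. If $n<j$, the two tails are compared separately with those of the case $n=j$.

# 3. Bounds for the Coupon Collector

### (i) Lower bound

**Theorem 2.** *For every popularity on $N$ items and every $2\le j\le N$,*

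$$\boxed{\,WS(E[T_j])>j-(j-1)e^{-H_{j-1}}>j-e^{-\gamma}\,}$$

*For each such $j$ and $N$, the middle expression is the infimum of $WS(E[T_j])$.*

Since $WS\ge m$, Theorem 1 immediately gives the bound $j-c_j$. Appendix Section 10 obtains the exact constant $c_{j-1}$.

### (ii) Upper bound

**Theorem 3.** *As $j\to\infty$,*

$$\boxed{\,\sup_{N\ge j,\ \{p_i\}}\bigl(WS(E[T_j])-j\bigr)=\left(\tfrac18+o(1)\right)\ln j\,}$$

*Popularities with only two distinct values attain this asymptotic.*

The proof is in Appendix Section 11. In the extremal example, many rare items create the fluctuations of the waiting time, while the last few popular items create the curvature of $WS$.

# 4. Relation to the LRU Characteristic Time

### (i) Independent references

Read a stationary IRM sequence backwards. The age of the least recently used item in an LRU cache of size $j$ then has the law of $T_j$. Fagin's characteristic time is $WS^{-1}(j)$. For $2\le j\le N$, Theorems 2 and 3 give

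$$WS^{-1}(j-e^{-\gamma})<E[T_j]\le WS^{-1}\!\left(j+\left(\tfrac18+o(1)\right)\ln j\right),$$

with $WS^{-1}(x)=\infty$ for $x\ge N$. Thus the mean age is the characteristic time of a slightly different cache size. In particular, $WS(E[T_j])/j\to1$ uniformly over all popularities.

### (ii) Bursty references

Suppose that items are requested by independent stationary processes, as in [Jiang18]. Let item $i$ have rate $\lambda_i$ and inter-request distribution $G_i$. Its age $X_i$ satisfies

$$\Pr[X_i>t]=\lambda_i\int_t^\infty(1-G_i(s))\,ds.$$

The failure rate of $X_i$ is the reciprocal of the mean residual life of $G_i$. If every $G_i$ has nondecreasing mean residual life, as hyperexponential laws do, Theorem 1 applies. The mean age of the least recently used item then exceeds the characteristic time $m^{-1}(j-e^{-\gamma})$.

# 5. Conclusion

Under IRM, the Working Set at the expected waiting time falls short of $j$ by less than $(j-1)e^{-H_{j-1}}$, and exceeds $j$ by at most $(1/8+o(1))\ln j$. Both bounds are sharp. The lower bound has a sharp continuous-time counterpart for independent DFR variables. We have not determined the second-order term of the upper bound.

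# 7. Appendix: Deficit in the EL Case

**Lemma 7.1.** *The function $D$ of (2) is decreasing for real $n\ge j$.*

*Proof.* Put $S_l=\sum_{i=0}^{l-1}1/(n-i)$ and $\varphi(x)=x^2(e^{1/x}-1)$. Taylor's formula gives, for $x>0$,

$$\varphi(x)\ge x+\frac12+\frac1{6x}>x+\frac12+\frac1{6(x+1)}\ge e^{-1/(x+1)}\varphi(x+1).$$

Hence $e^{S_l}\varphi(n-l)$ increases with $l$ for $0\le l\le j-1$, and is at least $\varphi(n)>n$. By telescoping,

$$e^{S_j}-1=\sum_{l=0}^{j-1}\frac{e^{S_l}\varphi(n-l)}{(n-l)^2}>n\sum_{l=0}^{j-1}\frac1{(n-l)^2}.$$

Therefore $D'(n)=e^{-S_j}\bigl(1+n\sum_{l<j}(n-l)^{-2}\bigr)-1<0$. QED

# 8. Appendix: Inequalities on Tilted Subset Probabilities

### (i) Definition

Fix $2\le j\le N$ and positive weights $w_1,\dots,w_N$, and put $a=j-1$. Let $e_l$ be the elementary symmetric polynomials of the weights, and $e_l^{(i)}$ those of the weights other than $w_i$.

For $u=e^\theta>0$, let a random set $J$ contain each $i$ independently with probability

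$$\pi_i=\frac{uw_i}{1+uw_i},\qquad\text{and put }q_i=1-\pi_i.$$

Then $\Pr[|J|=l]=e_lu^l/\prod_i(1+uw_i)$. Conditioning on $|J|$ gives rejective sampling [Hajek64], which does not depend on $u$. Set

$$\beta_i=\Pr\bigl[i\notin J\bigm||J|=j-1\bigr]=\frac{e^{(i)}_{j-1}}{e_{j-1}}.$$

Thus $0<\beta_i<1$ and $\sum_i(1-\beta_i)=a$. Define the following functions of $u$:

$$f=\Pr[|J|\ge j],\qquad I=\Pr[|J|=j-1],\qquad z=j-\sum_i\pi_i,$$

$$y=\sum_i\beta_i\ln(1+uw_i),\qquad A=\sum_i(1-\beta_i)q_i,\qquad B=\sum_i\beta_i\pi_i.$$

In this section a prime denotes $d/d\theta$. We have $\pi_i'=\pi_iq_i$, and so $f'=\sum_i\pi_i\Pr[i\notin J,\ |J|=j-1]$. It follows that

$$B-A=1-z,\qquad y'=B,\qquad f'=IB,\qquad I'/I=A-B.\tag{3}$$

### (ii) Lemma 8.1

*For $x\in[0,\infty)^N$, let $\Phi(x)$ be the probability of at least $j$ successes in independent trials with probabilities $1-e^{-x_i}$. If $\beta\cdot x=y(u)$, then $\Phi(x)\le f(u)$.*

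This can also be derived from the log-concavity results of [Branden20] and [Kovacevic26].

*Proof.* We use the theorem of [Marcus57]: the function $g=e_j^{1/j}$ is concave on $[0,\infty)^N$, and for $j\ge2$ and positive vectors $v,\tilde v$, the equality $g(v+\tilde v)=g(v)+g(\tilde v)$ forces proportionality.

Let $\hat x$ maximize $\Phi$ on the simplex $\{x\ge0:\beta\cdot x=y(u)\}$, and put $\hat w_i=e^{\hat x_i}-1$. Since $\Phi(\hat x)>0$, we have $g(\hat w)>0$. Moreover,

$$\nabla\Phi(\hat x)=\frac{\nabla e_j(\hat w)}{\prod_l(1+\hat w_l)}.$$

The first-order conditions give a constant $C$ with $\partial_ig(\hat w)\le C\beta_i$, with equality whenever $\hat w_i>0$. By concavity and homogeneity, $g(v)\le\nabla g(\hat w)\cdot v\le C\beta\cdot v$ for all $v\ge0$, with equality at $\hat w$.

Thus $\hat w$ maximizes $g(v)/(\beta\cdot v)$. So does $w$, because $\nabla g(w)$ is proportional to $\beta$. By concavity, $g(v)=C\beta\cdot v$ on the cone spanned by $w$ and $\hat w$. The equality case, applied to $w$ and $w+\hat w$, shows that $\hat w$ is a multiple of $w$. The constraint then gives $\hat w=uw$, so $\Phi(\hat x)=f(u)$. QED

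### (iii) Lemma 8.2

*Put $h=A/B$ and $\eta=-h'/h$. Then $\eta\ge1$, $A\eta<a$, and*

$$R=\frac{\eta-A/a}{B}\quad\text{is nonincreasing in }\theta.$$

*Proof.* Put $s=1/u$, so that $q_i=s/(s+w_i)$. Let $\langle\cdot\rangle$, Cov and Var refer to the distribution on indices proportional to $\beta_i\pi_i=\beta_iw_i/(s+w_i)$. Then

$$h=s\langle r\rangle,\qquad r_i=\frac{1-\beta_i}{\beta_iw_i}=\frac{e^{(i)}_{j-2}}{e^{(i)}_{j-1}}.$$

For two indices $i,l$, let $E_k$ be the elementary symmetric polynomials of the other weights, with $E_{-1}=0$. The difference $r_i-r_l$ has the sign of

$$(w_i-w_l)(E_{j-2}^2-E_{j-1}E_{j-3}).$$

The second factor is nonnegative by Newton's inequalities. Hence $r_i$ is a nonincreasing function of $q_i$.

Let $G(q)=(q-\langle q\rangle)(1-q)$. Direct differentiation gives

$$s\frac{d\langle r\rangle}{ds}=-\operatorname{Cov}(r,q),\qquad s\frac{d^2h}{ds^2}=-2\operatorname{Cov}(r,G(q)).$$

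The first expression is nonnegative, which proves $\eta\ge1$.

For the second, $G$ increases on $[0,\langle q\rangle]$ and is nonnegative on $[\langle q\rangle,1]$, while $\langle G\rangle=-\operatorname{Var}(q)\le0$. So $G-\langle G\rangle$ changes sign at most once, from negative to positive. As $r$ is nonincreasing in $q$, we get $\operatorname{Cov}(r,G(q))\le0$. Since $s^2\,d^2h/ds^2=h(\eta^2-\eta-\eta')$, this proves

$$\eta'\le\eta^2-\eta.\tag{4}$$

Next, the Cauchy–Schwarz inequality gives

$$-A'=A-\sum_i(1-\beta_i)q_i^2\le A-A^2/a.\tag{5}$$

Since $B'<B$, we have $\eta=B'/B-A'/A<2-A/a$, and hence $A\eta<a$. Finally, substituting $B'/B=\eta+A'/A$ gives

$$BR'=\eta'-\eta^2+\eta\left(\frac Aa-\frac{A'}A\right),$$

which is nonpositive by (4) and (5). QED

### (iv) Lemma 8.3

*Suppose that $z(1)=c\in(0,1)$, and put $\kappa=c/j$. For $0<u\le1$,*

$$B(1)\frac{I(u)}{f(u)}\ge\frac cu,\qquad\frac{B(u)}{B(1)}\le\frac{u}{\kappa+(1-\kappa)u}.$$

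*Proof.* Differentiating the law of $|J|$ gives $f'=E\bigl[(|J|-E|J|)1_{|J|\ge j}\bigr]\ge zf$. With (3), this is the first inequality at $u=1$. It extends to $u\le1$ because

$$\frac{uI}{f}=\frac{e_{j-1}}{\sum_{l\ge j}e_lu^{l-j}}$$

is nonincreasing in $u$.

For the second inequality, let $\pi_i,q_i$ denote their values at $u=1$. Put $\alpha_i=w_ie^{(i)}_{j-1}/e_j$, the probability that $i\in J$ given $|J|=j$. Then $\alpha_i\le1$ and $\sum_i\alpha_i=j$, so

$$\bar q:=\frac1j\sum_i\alpha_iq_i\ge\frac1j\Bigl(j-\sum_i\pi_i\Bigr)=\kappa.$$

The numbers $\beta_i\pi_i$ are proportional to $\alpha_iq_i$, and $q\mapsto q/(q+(1-q)u)$ is concave for $u\le1$. Therefore

$$\frac{B(u)}{uB(1)}=\frac1{j\bar q}\sum_i\frac{\alpha_iq_i}{q_i+\pi_iu}\le\frac1{\bar q+(1-\bar q)u}\le\frac1{\kappa+(1-\kappa)u}.$$

QED

# 9. Appendix: Proof of Theorem 1

In (i) and (ii) we keep the notation of Section 8, with $c=c_j$ and $d=1-c$. Let $U$ be a random variable on $(0,\infty)$ with distribution function $f$.

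### (i) Comparison laws

For $0<\zeta<a$, put

$$\kappa=\zeta/a,\qquad\nu=1-\kappa,\qquad b=(\zeta+d)/\nu.$$

Let $V$ have density proportional to $(1-e^{-v})^ae^{-bv}$ on $v>0$. It is a sum of independent exponentials of rates $b,b+1,\dots,b+a$. Define

$$\xi_\zeta=(V+\ln\kappa)/\nu.$$

On its support $t>(\ln\kappa)/\nu$, the density $\rho_\zeta$ of $\xi_\zeta$ satisfies

$$\frac{d}{dt}\ln\rho_\zeta=-d-\chi_\zeta,\qquad\chi_\zeta(t)=\zeta\,\frac{e^{\nu t}-1}{e^{\nu t}-\kappa}.$$

The function $\chi_\zeta$ tends to $-\infty$ at the left endpoint and solves

$$\frac{d\chi_\zeta}{dt}=(\zeta-\chi_\zeta)\left(1-\frac{\chi_\zeta}a\right),\qquad\chi_\zeta(0)=0.\tag{6}$$

With $n=a+b$, we have $n\kappa=n-j+c$ and $E[V]=\sum_{l=0}^{j-1}1/(n-l)$. So $E[\xi_\zeta]$ has the sign of $c-D(n)$. Now $b$ increases with $\zeta$, and $b=1$ at $\zeta_*=ac/j$. Lemma 7.1 gives

$$E[\xi_{\zeta_*}]=0,\qquad E[\xi_\zeta]\ge0\quad\text{for }\zeta_*\le\zeta<a.\tag{7}$$

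A star will denote quantities at $\zeta_*$. In particular $\kappa_*=c/j$, and $\xi_*$ has distribution function $F_*(t)=(1-\kappa_*e^{-\nu_*t})^j$ on its support.

### (ii) Lemma 9.1

*If $z(u_0)=c_j$, then $E[y(U)]\ge y(u_0)$.*

*Proof.* Rescaling the weights changes neither $\beta$ nor the law of $y(U)$, so assume $u_0=1$. A subscript 0 denotes values at $u=1$. By (3), $B_0-A_0=d$.

Use the coordinate $t=(y-y_0)/B_0$, and let $\xi=(y(U)-y_0)/B_0$. This variable is bounded below, and we must show that $E[\xi]\ge0$. By (3), its density is $\rho=B_0I$, and

$$\frac d{dt}\ln\rho=B_0(h-1)=-d-\chi,\qquad\text{where }\chi=A_0-B_0h.$$

Since $h$ decreases, $\chi$ has the sign of $t$. Also $\chi<A_0<a$, and

$$\frac{d\chi}{dt}=\frac{B_0^2h\eta}{B}=(A_0-\chi)\left(B_0R+\frac{A_0-\chi}a\right).$$

By Lemma 8.2, this is at most $(A_0-\chi)(\eta_0-\chi/a)$ for $t\ge0$, and at least that quantity for $t\le0$.

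Choose $\zeta=A_0\eta_0$, which lies in $(0,a)$ by the same lemma. We have the identity

$$(A_0-\chi)\left(\eta_0-\frac\chi a\right)=(\zeta-\chi)\left(1-\frac\chi a\right)-(\eta_0-1)\left(1-\frac{A_0}a\right)\chi.$$

Since $\eta_0\ge1$ and $A_0<a$, it follows that

$$\frac{d\chi}{dt}\le(\zeta-\chi)\left(1-\frac\chi a\right)\quad(t\ge0),\qquad\frac{d\chi}{dt}\ge(\zeta-\chi)\left(1-\frac\chi a\right)\quad(t\le0).\tag{8}$$

**Case $\zeta\ge\zeta_*$.** Compare (8) with (6), forwards and backwards from $t=0$. This gives $\chi\le\chi_\zeta$ wherever both are defined. As $\chi_\zeta$ tends to $-\infty$ at its left endpoint, the support of $\xi$ is contained in that of $\xi_\zeta$.

The ratio $\rho/\rho_\zeta$ is therefore nondecreasing on the support of $\xi_\zeta$. Hence $E[\xi]\ge E[\xi_\zeta]\ge0$ by (7).

**Case $\zeta<\zeta_*$.** Since $\chi<a$, the first inequality of (8) remains true with $\zeta_*$ in place of $\zeta$. For $t\ge0$ we obtain $\chi\le\chi_*$, and so $\rho(t)/\rho(0)\ge\rho_*(t)/\rho_*(0)$. Thus the positive parts satisfy

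$$\frac{E[\xi^+]}{\rho(0)}\ge\frac{E[\xi_*^+]}{\rho_*(0)}.\tag{9}$$

Now let $u\le1$. Integrating $dy/du=B/u$ with the second inequality of Lemma 8.3 gives

$$t\ge\frac1{\nu_*}\ln(\kappa_*+\nu_*u),\qquad\text{that is,}\qquad u\le\frac{e^{\nu_*t}-\kappa_*}{\nu_*}.$$

In particular, $t$ lies in the support of $\xi_*$. Let $F$ be the distribution function of $\xi$, so that $F(t)=f(u)$. The first inequality of Lemma 8.3 gives

$$\frac{\rho(t)}{F(t)}\ge\frac cu\ge\frac{c\nu_*}{e^{\nu_*t}-\kappa_*}=\frac{\rho_*(t)}{F_*(t)}.$$

At $t=0$ this says $F(0)/\rho(0)\le F_*(0)/\rho_*(0)$. Integrated over $[t,0]$, it says $F(t)/F(0)\le F_*(t)/F_*(0)$. Multiplying these inequalities and integrating over $t\le0$, we obtain

$$\frac{E[\xi^-]}{\rho(0)}\le\frac{E[\xi_*^-]}{\rho_*(0)}.\tag{10}$$

Subtracting (10) from (9) and using $E[\xi_*]=0$ gives $E[\xi]\ge0$. QED

### (iii) End of the proof

Let $\mu=E[\tau_j]$.

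For $j=1$, the variable $\sum_i\Lambda_i(\tau_1)$ is standard exponential. Jensen's inequality gives $\sum_i\Lambda_i(\mu)\ge1$, and therefore $m(\mu)\ge\Pr[\tau_1\le\mu]\ge1-1/e$.

For $j\ge2$, take $w_i=e^{\Lambda_i(\mu)}-1>0$, so that $z(1)=j-m(\mu)$. The function $\ell=\sum_i\beta_i\Lambda_i$ is an increasing concave bijection of $[0,\infty)$. Whenever $\ell(t)=y(u)$, Lemma 8.1 gives

$$\Pr[\ell(\tau_j)\le y(u)]=\Phi(\Lambda_1(t),\dots,\Lambda_N(t))\le f(u)=\Pr[y(U)\le y(u)].$$

Thus $\ell(\tau_j)$ is stochastically larger than $y(U)$.

As $u$ increases, $z$ decreases from $j$ to $j-N\le0$. Hence some $u_0$ satisfies $z(u_0)=c_j$. By Jensen's inequality and Lemma 9.1,

$$y(1)=\ell(\mu)\ge E[\ell(\tau_j)]\ge E[y(U)]\ge y(u_0).$$

So $u_0\le1$ and $z(1)\le c_j$, as required. The equality statement is $D(j)=c_j$. QED

# 10. Appendix: Proof of Theorem 2

### (i) Conditioning on the first drawing

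In this section, put $a=j-1$, $c=c_{j-1}$, $t=E[T_j]$ and $s=t-1$. Let $s_i$ be the expected number of drawings needed to see $a$ distinct items other than $i$. Then

$$s=\sum_ip_is_i,\qquad s_i\ge\frac a{1-p_i}.$$

Theorem 1, applied to the exponentials other than $X_i$, gives

$$\sum_{l\ne i}(1-e^{-p_ls_i})\ge a-c\qquad\text{for every }i.\tag{11}$$

We also have

$$WS(t)-1=\sum_l(1-p_l)\bigl(1-(1-p_l)^s\bigr).\tag{12}$$

We must show that (12) exceeds $a-c$.

### (ii) Case $s\le2a$

Average (11) with weights $p_i$, and apply Jensen's inequality for each $l$:

$$a-c\le\sum_l(1-p_l)\left(1-\exp\left(-p_l\,\frac{s-p_ls_l}{1-p_l}\right)\right).$$

Here $s_l\ge s/(2(1-p_l))$. With $v=p_l/(1-p_l)$, it follows that

$$p_l\,\frac{s-p_ls_l}{1-p_l}\le s\left(v-\frac{v^2}2\right)<s\ln(1+v)=-s\ln(1-p_l).$$

Comparison with (12) gives $a-c<WS(t)-1$.

### (iii) Case $s>2a$

Suppose that $WS(t)-1\le a-c$. Let $p_1$ be the largest probability, and write $\delta=(1-p_1)^s=e^{-X}$.

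**Step 1: $1-\delta\le X/2$.** For $X\ge1.6$, this holds because $(1-e^{-X})/X$ decreases and $e^{-1.6}>0.2$.

Let $X<1.6$. The function $(1-p)(1-(1-p)^s)/p$ decreases in $p$, so (12) gives $(1-p_1)(1-\delta)/p_1\le a-c$. Using $s>2a$ and convexity,

$$1-\delta\le(a-c)(e^{X/s}-1)\le\frac X{1.6}(a-c)(e^{0.8/a}-1).$$

It remains to check that $(a-c)(e^{0.8/a}-1)\le0.8$. For $a=1$, the left side is $(1-e^{-1})(e^{0.8}-1)<0.78$. For $a\ge2$, use $c\ge c_2>0.4$ and $e^v-1\le v/(1-v/2)$ with $v=0.8/a$.

**Step 2: $s_1\le s+1-\delta$.** Let $T'$ be the time at which $a$ distinct items other than 1 have appeared, so that $T'\le T_j$. Let $T''$ count the drawings different from 1 up to time $T'$.

If item 1 has not appeared by time $T'$, then $T_j\ge T'+1$. If it has, then $T''\le T'-1$. In both cases $T''\le T_j-1$. Conditioning on the sequence of drawings different from 1, and then using Jensen's inequality,

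$$t-s_1\ge\Pr[\text{item 1 has not appeared by }T']=E\bigl[(1-p_1)^{T''}\bigr]\ge(1-p_1)^s=\delta.$$

**Step 3.** Fix $l\ne1$, and put $p=p_l$ and $v=-s\ln(1-p)\le X$. By convexity and Step 1,

$$\delta(e^v-1)\le\frac vX(1-\delta)\le\frac v2<\frac vp-s.$$

The last inequality is $x/(1-e^{-x})>1+x/2$ at $x=v/s$. Consequently,

$$(1-p)^t+p\delta=e^{-v}(1-p+p\delta e^v)\le\exp(-v-p+p\delta e^v)<e^{-p(s+1-\delta)}\le e^{-ps_1}.$$

Sum over $l\ne1$, and note that $(1-p_1)\delta=(1-p_1)^t$. By (11),

$$N-WS(t)<\sum_{l\ne1}e^{-p_ls_1}\le N-j+c.$$

This contradicts our assumption.

### (iv) Optimality

Following [Berthet17], give $j-1$ items probability $\varepsilon$, give $N-j$ items probability $\varepsilon^2$, and give the remaining mass to one item. As $\varepsilon\to0$, dominated convergence in continuous time gives $\varepsilon E[T_j]\to H_{j-1}$. Hence

$$WS(E[T_j])\to1+(j-1)(1-e^{-H_{j-1}})=j-c_{j-1}.$$

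QED

# 11. Appendix: Proof of Theorem 3

### (i) Preliminary estimates

Take the $X_i$ exponential with rates $p_i$, and write $\tau=\tau_j$ and $L=\ln j$. For $t\ge1$,

$$e^{-pt}\ge(1-p)^t\ge e^{-pt}(1-p^2)^t\ge e^{-pt}(1-tp^2).$$

Thus $0\le WS(t)-m(t)\le1/e$, and it suffices to study $m(E[\tau])-j$.

Consider any sequence of popularities with $j\to\infty$. For the upper bound we may pass to subsequences. We may also assume $j<N$, since $m<N$.

For $-j<y<N-j$, put $g(y)=m^{-1}(j+y)$ and $x_i=p_ig(y)$. Define the functions of $y$

$$V=\sum_ie^{-x_i}(1-e^{-x_i}),\qquad S_1=\sum_ix_ie^{-x_i},\qquad S_2=\sum_ix_i^2e^{-x_i}.$$

Let $\sigma^2=V(0)\le\min(j,N-j)$. With primes now denoting $d/dy$,

$$(\ln g)'=\frac1{S_1},\qquad\frac{g''}{g'}=\frac{S_2}{S_1^2},\qquad|V'|\le1,\qquad V\le S_1.\tag{13}$$

For $y\le j$ and $L\ge2$, we claim that

$$S_1\le(L+1)V+4L,\qquad S_2+LV\le(L+1)S_1+4L^2.\tag{14}$$

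For indices with $x=x_i\le L$, use $x/(1-e^{-x})\le L+1$ and $x+L(1-e^{-x})/x\le L+1$. The latter follows by convexity from the two endpoints. There are at most $4j$ other indices, since each contributes more than $1/2$ to $m\le2j$. Each of them has $xe^{-x}\le L/j$ and $x^2e^{-x}\le L^2/j$. This proves (14).

Put $M=m(\tau)-j$, so that $\tau=g(M)$. By (1), $|E[M]|\le1$. The event $M\le y$ says that at least $j$ items have appeared by time $g(y)$. Their number is a sum of independent Bernoulli variables with mean $j+y$ and variance $V(y)$. By (13) and Bernstein's inequality,

$$\Pr[\pm M>y]\le\exp\left(-\frac{y^2}{2\sigma^2+3y}\right),\qquad y>0.\tag{15}$$

If $\sigma\to\infty$, the same description and the central limit theorem show that $M/\sigma$ converges in law to a standard normal variable.

Finally, disjoint time intervals are independent, so $\Pr[\tau>kt]\le\Pr[\tau>t]^k$ for integers $k\ge1$. Hence

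$$E[(\tau-t)^+]\le t\,\frac{\Pr[\tau>t]}{1-\Pr[\tau>t]}.\tag{16}$$

### (ii) Case $\sigma^2\le L^{3/2}$

Take $y=L^{0.9}$. If $y\ge N-j$, then $m(E[\tau])\le j+y$ trivially. Otherwise (15) and (16) give

$$E[\tau]\le g(y)\bigl(1+O(e^{-L^{0.3}/5})\bigr).$$

By concavity, $m((1+\varepsilon)g(y))\le j+y+\varepsilon S_1(y)$. By (14), $S_1(y)=O(L^{5/2})$. Thus $m(E[\tau])-j\le L^{0.9}+o(1)$.

### (iii) Case $\sigma^2>L^{3/2}$

Put $r=\sigma^{3/2}$. By (13) and (14), uniformly on $[-2r,2r]$,

$$V\sim\sigma^2,\qquad S_1/L\to\infty,\qquad S_1=O(\sigma^4),\qquad g\sim g(0).$$

The second inequality of (14) gives $2\sqrt{LVS_2}\le(1+o(1))LS_1$ on this interval. So there is a number $\alpha$ such that, on the interval,

$$\frac{g''}{g'}\le\alpha,\qquad\alpha\sim\frac L{4\sig^2}\Big|_{\sig=\sigma},$$

that is, $\alpha\sigma^2/L\to1/4$.

Let $\bar M$ be $M$ clipped to $[-r,r]$. By (15), $E|M-\bar M|\to0$, so eventually $|E[\bar M]|\le2$. By (15) and (16),

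$$E[\tau]=\bigl(1+O(e^{-\sigma/5})\bigr)E[g(\bar M)].$$

Since $(\ln g)'=1/S_1$ and $S_1=O(\sigma^4)$, it follows that

$$m(E[\tau])=m(E[g(\bar M)])+o(1).\tag{17}$$

We now use the comparison of certainty equivalents from [Pratt64]. The inequality $g''\le\alpha g'$ means that $g$ is a concave function of $e^{\alpha y}$. Jensen's inequality therefore gives

$$m(E[g(\bar M)])-j\le\frac1\alpha\ln E[e^{\alpha\bar M}].\tag{18}$$

Put $Z=\bar M/\sigma$, $\lambda=\alpha\sigma$ and $Q=E[e^{\lambda Z}-1-\lambda Z]\ge0$. Then

$$E[e^{\alpha\bar M}]=1+Q+\alpha E[\bar M].\tag{19}$$

The variable $Z$ is asymptotically standard normal. By (15), $\Pr[\pm Z>v]\le\exp(-v^2/(2+o(1)))$ uniformly in $v>0$. Pass to a subsequence with $\lambda\to\lambda_0\in[0,\infty]$.

- If $\lambda_0<\infty$, the tail bound gives uniform integrability. Hence $Q/\lambda^2\to(e^{\lambda_0^2/2}-1)/\lambda_0^2$, read as $1/2$ when $\lambda_0=0$.
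- If $\lambda_0=\infty$, integration of the tail bound gives $1+Q\le O(\lambda)\exp((1+o(1))\lambda^2/2)$.

In both cases, $\ln(1+Q)\le(1+o(1))\lambda^2/2$. By (17), (18) and (19),

$$m(E[\tau])-j\le O(1)+(1+o(1))\frac{\alpha\sigma^2}2=\left(\frac18+o(1)\right)L.$$

### (iv) A matching popularity

Put $n_1=\lfloor L^4\rfloor$, $n_2=\lfloor L^5\rfloor$ and $n=j+n_1-n_2$. Take

- $n$ items of rate $\ln(n/n_1)\sim L$;
- $jn_2$ items of rate $-\ln(1-1/j)$.

Normalizing the rates to a popularity does not change $m(E[\tau])$, so we keep this time scale. Then $m(1)=n-n_1+n_2=j$, that is, $g(0)=1$. At $y=0$,

$$\sigma^2\sim L^5,\qquad S_1\sim2L^5,\qquad S_2\sim L^6.$$

On $[-r,r]$, (13) gives $g=1+O(\sigma^{-1/2})=1+o(1/L)$. The estimates of $S_1$ and $S_2$ therefore hold uniformly there. So $g''/g'\ge\alpha$ on this interval, for a number $\alpha\sim L/(4\sigma^2)$.

With this $\alpha$, the function $g$ is convex in $e^{\alpha y}$, and (18) is reversed. Relations (17) and (19) still hold. Here $\lambda=\alpha\sigma\to0$, so $Q\sim\lambda^2/2$. Consequently,

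$$m(E[\tau])-j\ge\frac1\alpha\ln(1+Q-2\alpha)-o(1)=\left(\frac18+o(1)\right)L.$$

QED
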